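\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{setspace}

\begin{document}
\onehalfspacing

\title{Minimal Envy Beyond Two Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the object allocation problem with strict preferences, a minimal envy matching minimizes the number of envying agents in two successive rounds, and it can be found in polynomial time. Kondratev and Nesterov conjectured that it is NP-hard to also remove envy among the agents who are left with bad houses. We prove this conjecture and show that approximation gives almost no relief. With $n$ agents, $n$ houses and any fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish two cases. In the first, some minimal envy matching gives bad houses to at least $n^{1-\varepsilon}$ agents and none of them envies another. In the second, no matching has an envy-free group of more than $n^{\varepsilon}$ agents with bad houses.

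We also find the exact complexity of deciding whether a given agent receives a given house in some optimal matching. This question is polynomial for two rounds, $P^{NP}_{||}$-complete for any fixed larger number of rounds, and $P^{NP}$-complete when all rounds count. Finally, if each agent's third house is fixed in advance, then assigning third houses is polynomial for minimal envy matchings but remains NP-hard for most popular matchings.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a housing authority must give one house to each applicant and wants to keep envy low. It first gives as many applicants as possible their favorite houses. It then sets these applicants aside and gives as many of the others as possible their favorites among the houses that are left. There are usually many ways to carry out these two rounds optimally, and the choice matters to those who are still waiting. Example~1 shows why.

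\medskip

\textbf{Example 1.} Six agents rank six houses as in Table~1.

{
\singlespacing
\begin{center}
Table 1. A profile with matching $\mu$ underlined \\* \vskip 2mm
\begin{tabular}{|c|c|c|c|c|c|}
\hline
1 & 2 & 3 & 4 & 5 & 6\\
\hline
\underline{a} & a & \underline{b} & b & b & b\\
c & \underline{d} & e & e & \underline{e} & e\\
b & b & c & \underline{c} & f & \underline{f}\\
d & c & f & f & c & c\\
e & e & a & a & a & a\\
f & f & d & d & d & d\\
\hline
\end{tabular}
\end{center}
}
\medskip

The first round assigns houses $a$ and $b$. The second assigns $e$ and one of $c,d$. Two of the agents $3,4,5,6$ are left over and must accept a house worse than $e$, a \emph{bad} house. In $\mu=(1a,2d,3b,4c,5e,6f)$ these are agents 4 and 6, and neither envies the other. This depends on two earlier decisions. Had we left agents 5 and 6, both would want $f$. Had we given $a$ to agent 2, house $d$ would remain instead of $c$, and again both leftover agents would want $f$.

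\cite{KN} call a matching that is optimal in the first two rounds a \textbf{minimal envy matching}. They find one in polynomial time and show that it is \textbf{most popular}: it withstands every majority vote within a set of agents of the largest possible size. In their conclusions they ask for a most popular matching in which the agents with bad houses do not envy each other, and they conjecture that finding one is NP-hard. We prove the conjecture and determine how far their algorithmic result can be extended. There are three main results.

Our first result (Theorem~2) is that the third round cannot even be approximated. Take a problem with $n$ agents and $n$ houses, and suppose we are told that some minimal envy matching has no envy at all in the third round. It is trivial to free one leftover agent from envy in each round, which is within a factor $n$ of the optimum and takes at most $n$ rounds. Unless $P=NP$, no polynomial-time algorithm for minimal envy matchings improves either guarantee to $n^{1-\gamma}$, for any fixed $\gamma>0$ (Corollary~2). The conjecture follows from the same theorem (Corollary~1).

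Our second result (Theorem~3) gives the exact cost of further rounds. Most popular matchings adapt the voting rule of \cite{Young}, whose winner problem is $P^{NP}_{||}$-complete \citep{RSV}. Kondratev and Nesterov point out the contrast between this fact and their polynomial algorithm. We show that one more round brings back exactly this complexity. Minimizing envy lexicographically over all rounds raises it to $P^{NP}$.

Our third result (Theorem~4) concerns another reading of the conjecture. Its statement mentions a \emph{third house}, the best house once first and second houses are removed. In Example~1 we removed the houses that were actually assigned in two rounds. One could instead remove every house that is somebody's first or second house. Under this reading the conjecture is again true for most popular matchings, for which it was stated, but the same problem for minimal envy matchings is polynomial.

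We review related work below. Section~2 sets up the model, Sections~3, 4 and~5 present the three results, and Section~6 concludes. The proofs of the new theorems are in the appendix.

\subsection{Background on the complexity of envy and unpopularity}

Popular matchings in the object allocation problem were characterized by \cite{AIKM}. The hardness result closest to ours is due to \cite{McC}. He measures a matching by its unpopularity factor, relates this factor to the longest chain of agents each of whom envies the next, and shows that minimizing it is NP-hard. \cite{HKMN} bound the factor with an algorithm that works in rounds. These results range over all matchings and do not require the first two rounds to be optimal, so they do not decide the conjecture. To our knowledge it has remained open.

A separate literature considers a single round in which unassigned houses cause no envy. There an envy-free assignment can be found in polynomial time whenever one exists \citep{GSV}, while the largest number of non-envying agents is hard to approximate within $n^{1-\gamma}$ under the small set expansion hypothesis \citep{KMS}. \cite{MMS} and \cite{HKR} study further objectives. The difficulty in the result of \cite{KMS} lies in choosing which houses to discard. In Theorem~2 there are no spare houses, hardness already holds at zero envy, and the only assumption is $P\neq NP$.

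The proof of Theorem~2 starts from the inapproximability of independent sets \citep{Has,Zuc} and borrows two tools. One is the hash family of \cite{CW}. The other is the idea of \cite{CLN}, developed for induced and semi-induced matchings, that a graph power multiplies the size of independent sets while the contribution of pairs matched along edges grows only additively.

\section{The Model}

We use the terminology of \cite{KN}. A \textbf{problem} consists of a set $I$ of $n$ agents, a set $H$ of at least $n$ houses, and a strict ranking $\succ_i$ of all houses for each agent $i$. Any house is better than none. A \textbf{matching} $\mu$ gives each agent at most one house and each house to at most one agent. Agent $i$ \textbf{envies} agent $j$ if $\mu(j)\succ_i\mu(i)$. A group of agents is \textbf{envy-free} if no member envies another member.

The \textbf{first house} $FH(i)$ is the top choice of $i$, and $i$ is called a first agent of that house. The set of first houses is $FH$. We assume $FH\neq H$, since otherwise everyone can have his top choice. The \textbf{second house} $SH(i)$ is the best house for $i$ outside $FH$, and $SH$ is the set of second houses. A house is \textbf{bad} for $i$ if he ranks it below $SH(i)$.

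A matching $\mu$ is \textbf{popular among} $J\subseteq I$ if there is no matching $\mu'$ such that more members of $J$ prefer $\mu'$ to $\mu$ than prefer $\mu$ to $\mu'$. It is \textbf{most popular} if it is popular among some set $J$ and no matching is popular among a larger set. We write $FH(J)$ for the set of first houses of the members of $J$.

Each matching divides the agents into rounds. Put $I_1=I$ and $H_1=H$. An agent $i\in I_r$ is \textbf{settled in round} $r$ if $\mu(i)$ is his best house in $H_r$. Deleting the agents settled in round $r$ and their houses gives $I_{r+1}$ and $H_{r+1}$. The \textbf{envy in round} $r$ is
\[
E_r(\mu)=|I_{r+1}|.
\]
Note that the agents settled in one round form an envy-free group. We call $\mu$ \textbf{$r$-minimal} if it minimizes $(E_1,\dots,E_r)$ lexicographically. The \textbf{minimal envy matchings} are the $2$-minimal ones. In Example~1 the underlined matching has $(E_1,E_2,E_3)=(4,2,0)$, while the minimal envy matching $(1c,2a,3b,4d,5e,6f)$ has $(4,2,1)$.

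We need three known facts. The first is due to \cite{AIKM}. The other two are Observation~2 and Theorem~4 of \cite{KN}.

\medskip

\noindent\textbf{Theorem 1} \citep{AIKM,KN}.
\begin{itemize}
\item[i)] A matching is popular among $J$ if and only if each house in $FH(J)$ goes to one of its first agents in $J$, and each member of $J$ gets either his first house or his best house outside $FH(J)$.
\item[ii)] A matching has minimal envy if and only if it gives each first house to one of its first agents and, subject to this, maximizes the number of agents who get their first or second house.
\item[iii)] Minimal envy matchings are most popular.
\end{itemize}

\medskip

By statement ii), in a minimal envy matching the set $I_3$ consists exactly of the agents who have a bad house or no house.

It is convenient to generate matchings by the following \textbf{pointing procedure}.\footnote{This is the adaptive Boston mechanism with unit capacities and free tie-breaking; see \cite{MS}.} In each round, every remaining agent points to his best remaining house. Every house that is pointed to goes to one of the agents pointing to it, chosen freely, and these agents and houses leave.

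\medskip

\noindent\textbf{Observation 1.} If a run of the procedure produces $\mu$, then the agents who leave in round $r$ are those whom $\mu$ settles in round $r$. Each $r$-minimal matching agrees with some run in its first $r$ rounds.

\medskip

The first claim follows by induction on $r$, because an agent who stays has lost the house he pointed to. For the second, suppose that $r'\le r$ is the first round of $\mu$ in which some house is pointed to but goes to none of the agents pointing to it. A run that follows $\mu$ before round $r'$ has the same $E_1,\dots,E_{r'-1}$ and a smaller $E_{r'}$, so $\mu$ is not $r$-minimal.

\section{Envy among Agents with Bad Houses}

Example~1 shows two kinds of freedom in a minimal envy matching: which agents are left for the third round, and which houses are left. We use both to encode a choice of vertices in a graph.

Let $G$ be a simple graph whose vertex set $W$ is linearly ordered and partitioned into nonempty groups $W_1,\dots,W_K$. For a vertex $v$, let $B(v)$ be the set of its neighbors that precede it, and let $v^+$ be the cyclically next vertex of its group. We define a problem $\mathcal P(G)$.

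There is a house $p_g$ for each group $W_g$, and there are houses $f_v,s_v,h_v$ for each vertex $v$. Fix a \emph{common order} of the houses: all $p_g$ and $f_v$ come first, then all $s_v$, and then all $h_v$ in the order of the vertices. Each agent has a \emph{short list}, shown in Table~2. He ranks the houses on his short list first and the other houses after them, following the common order within each part.

{
\singlespacing
\begin{center}
Table 2. The agents of vertex $v\in W_g$ \\* \vskip 2mm
\begin{tabular}{|l|l|}
\hline
agent & short list\\
\hline
keeper $b_v$ & $p_g,\ h_v$\\
applicant $a_v$ & $f_v,\ s_v,\ (h_u)_{u\in B(v)},\ h_v$\\
applicant $a'_v$ & $f_{v^+},\ s_v,\ (h_u)_{u\in B(v)},\ h_v$\\
\hline
\end{tabular}
\end{center}
}
\medskip

In addition, the first vertex $v$ of each group has an \emph{extra applicant} with the same preferences as $a_v$. Thus there are $n=3|W|+K$ agents and equally many houses. The first two entries of each short list are the agent's first and second houses.

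In each group, the keeper who receives $p_g$ leaves his house $h_v$ for the third round. The applicants of the group outnumber their first and second houses by one, so one of them is left as well. Suppose that we leave $a_v$ together with $h_v$ for one vertex $v$ in each group. Then the leftover agents form an envy-free group exactly when the chosen vertices are independent.

An arbitrary matching need not have this form: an applicant can take the house of a neighboring vertex. We therefore use graphs whose edges are covered by few complete bipartite subgraphs. Any two applicants who take neighbors' houses along the same subgraph are linked by envy, so such deviations add little to an envy-free group. This leads to our first main result.

\medskip

\noindent\textbf{Theorem 2.} Fix $0<\varepsilon<1/2$. Consider problems with $n$ agents and $n$ houses in which every matching leaves at least $n^{1-\varepsilon}$ agents with a bad house or no house. It is NP-hard to distinguish the following two cases:
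\begin{itemize}
\item[(a)] some minimal envy matching has $E_3=0$;
\item[(b)] in every matching, every envy-free group of agents with bad houses has at most $n^{\varepsilon}$ members.
\end{itemize}

\medskip

The matching in case (a) is most popular by Theorem~1. It matches everyone, and its agents with bad houses form an envy-free group. In case (b), a matching that matches everyone has at least $n^{1-\varepsilon}>n^\varepsilon$ agents with bad houses, so there is envy among them. This proves the conjecture.\footnote{Everyone must be matched for the question to have content. Otherwise one could withhold all bad houses.}

\medskip

\noindent\textbf{Corollary 1.} Even with $|H|=|I|$, it is NP-hard to decide whether some most popular matching matches all agents and has no envy among the agents with bad houses. The same holds for minimal envy matchings.

\medskip

The gap in Theorem~2 also rules out partial solutions.

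\medskip

\noindent\textbf{Corollary 2.} Fix $0<\gamma<1$. Consider problems with $n$ agents and $n$ houses that have a minimal envy matching with $E_3=0$. Unless $P=NP$, no polynomial-time algorithm always finds a minimal envy matching with at least one of the following properties:
\begin{itemize}
\item[i)] the number of agents settled in round 3 is within a factor $n^{1-\gamma}$ of its maximum over minimal envy matchings;
\item[ii)] all agents are settled within $n^{1-\gamma}$ rounds.
\end{itemize}

\medskip

\textsl{Proof.} Apply Theorem~2 with $\varepsilon<\gamma/2$. In case (a), either property gives a round $r\ge3$ that settles at least $n^{1-\varepsilon}/n^{1-\gamma}>n^{\varepsilon}$ agents. These agents have bad houses and form an envy-free group. In case (b) no such group exists. So running the algorithm for its allotted time and inspecting the output distinguishes the cases. \hfill$\blacksquare$

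\medskip

The exponent is optimal. Take the first two rounds of any minimal envy matching and continue with the pointing procedure. Each round settles at least one agent while any remain, so both properties hold with $\gamma=0$.

\section{The Complexity of Further Rounds}

We now treat $r$-minimality as an allocation rule and ask the analogue of the winner question in voting. The \textbf{assignment question} is: given a problem, an agent $i$ and a house $h$, does some $r$-minimal matching give $h$ to $i$? In Example~1, agent 2 can receive house $a$ when $r=2$ but not when $r=3$. Thus the third round can decide who gets a first house.

Recall that $P^{NP}$ is the class of questions decidable in polynomial time with an NP oracle. Its subclass $P^{NP}_{||}$ requires all queries to be written down before any of them is answered.

\medskip

\noindent\textbf{Theorem 3.} For problems with $|H|\geq|I|=n$, the assignment question is
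\begin{itemize}
\item[i)] solvable in polynomial time for $r=2$;
\item[ii)] $P^{NP}_{||}$-complete for each fixed $r\ge3$;
\item[iii)] $P^{NP}$-complete for $r=n$, that is, when all rounds count.
\end{itemize}

\medskip

In the proof, the first two rounds choose a truth assignment and the third round counts the clauses that it satisfies. For statement iii) we add agents who reveal the value of the $j$-th variable in round $j+3$ and in no other round.

\section{Third Houses Fixed in Advance}

Define the \textbf{fixed third house} of an agent as his best house outside $FH\cup SH$, if there is one. Call a matching \textbf{three-level} if it matches all agents and every agent with a bad house has his fixed third house.

In a three-level matching the agents with bad houses do not envy each other. The converse fails. In Example~1 everyone's fixed third house is $f$, so no minimal envy matching is three-level, although $\mu$ has $E_3=0$.

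Among minimal envy matchings, the three-level condition merely restricts each agent to three known houses. Most popular matchings have more freedom. If all first agents of a house are excluded from the set $J$, that house can serve as a second house within $J$, and choosing such houses turns out to be hard.

\medskip

\noindent\textbf{Theorem 4.}
\begin{itemize}
\item[i)] In polynomial time one can find a three-level minimal envy matching or determine that none exists.
\item[ii)] It is NP-hard to decide whether a three-level most popular matching exists, even with $|H|=|I|$.
\end{itemize}

\section{Conclusions}

Unless $P=NP$, the two rounds in the definition of minimal envy are the most that can be optimized in polynomial time. In the third round, the best efficient worst-case guarantee has the same exponent as the guarantee of arbitrary choices. Fixing third houses in advance restores tractability for minimal envy matchings, at the price of missing solutions such as the one in Example~1.

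Two questions remain. In our hard problems the agents with bad houses number at least $n^{1-\varepsilon}$, but they are a vanishing share of all agents. We do not know whether the same gap holds when their share is constant. The short lists in our construction also grow with $n$, and it would be useful to know the best guarantee when each agent reports only a few houses.

\bigskip

{\bf\large APPENDIX}

\medskip

The proof of Theorem~2 uses three lemmas. We write $\alpha(G)$ for the largest size of an independent set in $G$.

\medskip

\noindent\textbf{Lemma 1.} Every matching in $\mathcal P(G)$ leaves at least $K$ agents with a bad house or no house. If some independent set of $G$ meets every group, then some minimal envy matching has $E_3=0$.

\medskip

\textsl{Proof.} A group with $m$ vertices has $2m+1$ applicants. Their first and second houses lie in a set of $2m$ houses, and every other house is bad for an applicant. This gives the first claim.

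Now let $S$ be an independent set with exactly one vertex in each group. Write the vertices of group $W_g$ in order as $1,\dots,m$, and let $v$ be the one in $S$. Assign houses as follows.
\begin{itemize}
\item Keeper $b_v$ gets $p_g$, and each other keeper $b_u$ gets $h_u$.
\item The extra applicant gets $f_1$.
\item For $u<v$, applicant $a_u$ gets $s_u$ and applicant $a'_u$ gets $f_{u+1}$.
\item For $u>v$, applicant $a_u$ gets $f_u$ and applicant $a'_u$ gets $s_u$.
\item Applicant $a'_v$ gets $s_v$, and applicant $a_v$ gets $h_v$.
\end{itemize}
Each house is used once, and each first house goes to one of its first agents. Exactly $K$ agents get neither their first nor their second house, which is the least possible number. By Theorem~1 the matching has minimal envy.

We have $I_3=\{a_v:v\in S\}$ and $H_3=\{h_v:v\in S\}$. Since $B(v)\cap S=\emptyset$ for $v\in S$, the best house of $a_v$ in $H_3$ is $h_v$. Hence $E_3=0$. \hfill$\blacksquare$

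\medskip

A \emph{cover of size $L$} of $G$ is a list of pairs of vertex sets $(X_1,Y_1),\dots,(X_L,Y_L)$ such that the union of the sets $X_l\times Y_l$ is exactly the set of ordered pairs of adjacent vertices.

\medskip

\noindent\textbf{Lemma 2.} Let $G$ have a cover of size $L$. In any matching of $\mathcal P(G)$, an envy-free group of agents with bad houses has at most $\alpha(G)+L+1$ members.

\medskip

\textsl{Proof.} Let $Q$ be such a group. Suppose that two members hold houses that are not on their own short lists. The one whose house is later in the common order prefers the other's house, whether or not that house is on his short list. So $Q$ has at most one such member.

A keeper's short list contains no bad house. Hence each other member of $Q$ is an applicant of some vertex $v$ who holds a house $h_u$ with $u\in B(v)$ or $u=v$.

To each member with $u\in B(v)$ attach an index $l$ such that $(v,u)\in X_l\times Y_l$. Suppose that two members, with pairs $(v,u)$ and $(v',u')$, have the same index. Their houses differ, so we may assume that $u'$ precedes $u$. Then $u'$ precedes $v$. Also $u'$ is adjacent to $v$, because $v\in X_l$ and $u'\in Y_l$. Thus $u'\in B(v)$, and the holder of $h_u$ envies the holder of $h_{u'}$. So there are at most $L$ members with $u\in B(v)$.

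The members with $u=v$ hold different houses, so their vertices are different. If two of these vertices were adjacent, the applicant of the later one would envy the applicant of the earlier one. So there are at most $\alpha(G)$ such members. \hfill$\blacksquare$

\medskip

To apply Lemma~1 we must form groups so that an unknown large independent set meets all of them. Fix a rational $0<\delta<1/8$ and let $N$ be large in terms of $\delta$. Put
\[
V=\{0,\dots,N-1\},\qquad T=\lceil 1/\delta\rceil,\qquad q=\lfloor N^{1-2\delta}/2\rfloor,
\]
and choose a prime $p$ with $N\le p\le 2N$. Let $\Phi=\{0,\dots,p-1\}^{2T}$. Each element $\varphi=(\lambda_1,\rho_1,\dots,\lambda_T,\rho_T)$ of $\Phi$ defines a map on $V\times\{1,\dots,T\}$ by
\[
\varphi(x,j)=\big((\lambda_jx+\rho_j)\bmod p\big)\bmod q.
\]

\noindent\textbf{Lemma 3.} If $S\subseteq V$ and $|S|\ge N^{1-\delta}$, then some $\varphi\in\Phi$ maps $S\times\{1,\dots,T\}$ onto $\{0,\dots,q-1\}$.

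\medskip

\textsl{Proof.} Choose $\varphi$ uniformly at random, and fix a value $y$ and an index $j$. For $x\ne x'$ the pair $(\lambda_jx+\rho_j,\ \lambda_jx'+\rho_j)$ is uniform modulo $p$. Hence the events $\varphi(x,j)=y$, $x\in S$, are pairwise independent. Each has probability at least $\lfloor p/q\rfloor/p\ge 1/(2q)$.

The number of these events that occur has mean $M\ge |S|/(2q)\ge N^\delta$ and variance at most $M$. By Chebyshev's inequality it is zero with probability at most $1/M\le N^{-\delta}$. Different indices $j$ are independent, so $y$ is missed altogether with probability at most $N^{-\delta T}\le 1/N$. There are $q<N$ values of $y$, so with positive probability none is missed. \hfill$\blacksquare$

\medskip

\textsl{Proof of Theorem 2.} We use the theorem of \cite{Zuc} in its gap form: for each fixed $0<\delta<1/2$, it is NP-hard to distinguish graphs $G_0$ on $N$ vertices with $\alpha(G_0)\ge N^{1-\delta}$ from those with $\alpha(G_0)\le N^\delta$.

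Fix a rational $0<\delta\le\varepsilon/4$, and let $G_0$ have vertex set $V$. We may assume that $N$ exceeds any given constant depending on $\delta$. Take $T,q,p,\Phi$ as above, and put $k=\lceil(2T+1)/\delta\rceil$.

\emph{The graph.} The vertices of $G$ are all tuples
\[
(\varphi;\ x_1,\dots,x_k;\ j_1,\dots,j_k)\in\Phi\times V^k\times\{1,\dots,T\}^k,
\]
in any order. Two tuples are adjacent if, for some position $l$, their entries $x_l$ are adjacent in $G_0$. The group of a tuple is
\[
\big(\varphi(x_1,j_1),\dots,\varphi(x_k,j_k)\big)\in\{0,\dots,q-1\}^k.
\]
All $K=q^k$ groups are nonempty, as one sees by taking every $\lambda_j=1$ and every $\rho_j=0$. Since $T$ and $k$ are constants, $\mathcal P(G)$ is constructed in polynomial time.

For each position $l$ and each $x\in V$, pair the set of tuples with $x_l=x$ with the set of tuples whose $x_l$ is a neighbor of $x$ in $G_0$. These pairs form a cover of size $kN$.

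\emph{Sizes.} We have $|W|=p^{2T}T^kN^k$ and $|W|\le n\le4|W|$. For large $N$,
\[
4p^{2T}T^k\le N^{2T+1}\le N^{\delta k}\qquad\text{and}\qquad q\ge N^{1-3\delta}.
\]
Therefore $N^k\le n\le N^{(1+\delta)k}$, and
\[
K\ge N^{(1-3\delta)k}\ge n^{(1-3\delta)/(1+\delta)}\ge n^{1-4\delta}\ge n^{1-\varepsilon}.
\]
By Lemma~1, $\mathcal P(G)$ belongs to the class of problems in the theorem.

\emph{Case (a).} Let $S$ be independent in $G_0$ with $|S|\ge N^{1-\delta}$, and take $\varphi$ from Lemma~3. The tuples with this $\varphi$ and with all $x_l\in S$ form an independent set of $G$ that meets every group. Lemma~1 gives (a).

\emph{Case (b).} Let $\alpha(G_0)\le N^\delta$. For each position $l$, the entries $x_l$ that occur in an independent set of $G$ form an independent set of $G_0$. Hence
\[
\alpha(G)\le p^{2T}T^kN^{\delta k}\le N^{2\delta k}/4.
\]
Since $\delta k\geq 3$, for large $N$ we get
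\[
\alpha(G)+kN+1\le N^{2\delta k}\le n^{2\delta}\le n^\varepsilon.
\]
Lemma~2 gives (b). \hfill$\blacksquare$

\medskip

In the remaining proofs we display only the beginning of each ranking; the other houses follow in any order. A \emph{formula} is a conjunction of clauses, each with three literals that need not be distinct.

\medskip

\textsl{Proof of Theorem 3.}

Statement i) Give an agent--house pair weight $n+1$ if the house is the agent's first house, weight 1 if it is his second house, and weight 0 otherwise. By Theorem~1, the minimal envy matchings are the matchings of maximum weight. It suffices to check whether forcing the pair $(i,h)$ lowers the maximum.

\smallskip

Statement ii) For fixed $r$ there are at most $(n+1)^r$ possible vectors $(E_1,\dots,E_r)$. For each of them, ask whether some matching has this vector, and whether some matching that gives $h$ to $i$ has it. These parallel NP queries decide the question.

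For hardness, take a formula with variables $x_1,\dots,x_m$. By a \emph{triple} we mean three agents whose rankings begin with the same two houses in the same order. These two houses are created for the triple and appear in no other displayed list. We call the part of a member's list that follows them his \emph{continuation}. The problem has the following agents, and its houses are those named.
\begin{itemize}
\item For each variable $x$ and each literal $\ell\in\{x,\neg x\}$, a keeper $b_\ell$ with list $p_x,h_\ell$.
\item For each literal $\ell$, a triple of \emph{watchers}, each with continuation $h_\ell,t_\ell$.
\item For each clause $C$, a triple with one member for each of its three literals. The member for literal $\ell$ has continuation $h_{\neg\ell},t_C$.
\end{itemize}
There are more houses than agents. The first two entries of every ranking are the agent's first and second houses.

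By Theorem~1, a matching has minimal envy exactly when two conditions hold. First, the two houses of each triple go to two of its members. Second, for each variable $x$, one keeper gets $p_x$ and the other gets his second house. Call $\ell$ \emph{true} if $b_\ell$ gets $p_x$. Then $h_\ell\in H_3$ exactly when $\ell$ is true, and $I_3$ consists of one member of each triple. The truth assignment and the remaining members can be chosen freely and independently.

By Observation~1 we may continue with the pointing procedure. In round 3 the $2m$ remaining watchers point to different houses, and these include every remaining house $h_\ell$. The remaining member of clause $C$ points to $t_C$ if his literal is true. Otherwise he points to the same house as a watcher. So round 3 settles $2m$ agents plus one for each clause whose remaining member has a true literal. In round 4 every agent who is still present points to his own house $t_\ell$ or $t_C$, and thus $E_4=0$.

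It follows that, for every $r\ge3$, the truth assignments given by $r$-minimal matchings are exactly those that satisfy the largest number of clauses.

Deciding whether a given vertex of a graph lies in some minimum vertex cover is $P^{NP}_{||}$-complete \citep{HSV}. Introduce a variable $x_v$ and a clause $\neg x_v\vee\neg x_v\vee\neg x_v$ for each vertex $v$, and two copies of the clause $x_u\vee x_v\vee x_v$ for each edge $uv$. If both ends of an edge are false, making one of them true gains at least two clauses and loses one. So the optimal assignments are exactly the minimum vertex covers. Vertex $v$ lies in one of them if and only if some $r$-minimal matching gives $p_{x_v}$ to $b_{x_v}$.

\smallskip

Statement iii) Binary search with an NP oracle finds the lexicographically least vector $(E_1,\dots,E_n)$ in polynomially many queries. One more query decides the question.

For hardness we use the theorem of \cite{Kre}: it is $P^{NP}$-complete to decide whether a Boolean expression $\psi$ is satisfiable and its lexicographically greatest satisfying assignment makes the last variable true. Add a new leading variable $y$, and require that either $y$ and $\psi$ are true or all variables are false. Then convert to three-literal clauses in the usual way, placing the auxiliary variables last. This shows that the following question is $P^{NP}$-hard: given a satisfiable formula on $x_1,\dots,x_m$ and one of its variables, is that variable true in the lexicographically greatest satisfying assignment?

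Build the problem from statement ii). For each $j$, replace the watchers of the positive literal $x_j$ by two \emph{teams}, each made of $j+1$ triples. All agents of a team have the same continuation:
\[
\begin{aligned}
\text{team }A_j:&\quad h_{x_j},\ c_{j,1},\dots,c_{j,j},\ d_j,\ d'_j;\\
\text{team }B_j:&\quad c'_{j,1},\dots,c'_{j,j},\ d_j,\ d'_j.
\end{aligned}
\]
The $2j+2$ houses other than $h_{x_j}$ are new, so there are still enough houses. The description of minimal envy matchings is unchanged, and each of these two teams enters round 3 with $j+1$ agents.

In round 3 the $2m$ teams and the $m$ remaining watchers point to $3m$ different houses, which include every remaining $h_\ell$. As before, a clause adds one more settled agent exactly when its remaining member has a true literal. The formula is satisfiable, so in an $n$-minimal matching this happens for every clause. Any satisfying assignment can be used in this way. Round 3 then settles all remaining clause members and watchers, and one agent of each team.

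From here on, teams with different indices do not interact. Team $B_j$ takes $c'_{j,1},\dots,c'_{j,j}$ in rounds $3,\dots,j+2$, and its last agent points to $d_j$ in round $j+3$. If $x_j$ is true, team $A_j$ takes $h_{x_j},c_{j,1},\dots,c_{j,j}$ in rounds $3,\dots,j+3$, so both teams finish in round $j+3$. If $x_j$ is false, team $A_j$ takes $c_{j,1},\dots,c_{j,j}$ in rounds $3,\dots,j+2$, and its last agent also points to $d_j$ in round $j+3$. One of the two last agents then waits and takes $d'_j$ in round $j+4$.

Therefore, for $1\le l\le m$,
\[
E_{l+3}=2\sum_{j=l+1}^{m}(j-l)+
\begin{cases}0&\text{if $x_l$ is true,}\\ 1&\text{if $x_l$ is false,}\end{cases}
\]
and $E_r=0$ for $r\ge m+4$. So every $n$-minimal matching encodes the lexicographically greatest satisfying assignment. A variable $x$ is true in this assignment if and only if $b_x$ gets $p_x$. \hfill$\blacksquare$

\medskip

\textsl{Proof of Theorem 4.}

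Statement i) This is a rank-maximal matching problem \citep{IKMMP}. Give weights $(n+1)^2$, $n+1$ and $1$ to an agent's first, second and fixed third house, and weight 0 to all other houses. A matching of maximum weight has minimal envy and, subject to this, assigns as many fixed third houses as possible. A minimal envy matching is three-level exactly when every agent gets a house of positive weight. So it suffices to compute one matching of maximum weight and check it.

\smallskip

Statement ii) Given a formula, create the agents in Table~3. For a literal $\ell$, the symbol $Z(\ell)$ stands for the houses $z_{C,l}$ such that the $l$-th literal of clause $C$ is $\ell$, in any order.

{
\singlespacing
\begin{center}
Table 3. The agents for clauses $C$ and variables $x$ \\* \vskip 2mm
\begin{tabular}{|l|l|}
\hline
agent & beginning of the ranking\\
\hline
three blockers & $f,\ s,\ t$\\
agent of clause $C$ & $f,\ z_{C,1},\ z_{C,2},\ z_{C,3},\ s,\ t$\\
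keeper of $z_{C,l}$, for $l=1,2,3$ & $z_{C,l},\ s,\ t_C$\\
agent of literal $\ell\in\{x,\neg x\}$ & $f_x,\ Z(\neg\ell),\ z_x,\ s,\ t$\\
keeper of $z_x$ & $z_x,\ s,\ t_x$\\
\hline
\end{tabular}
\end{center}
}
\medskip

The houses are those named in the table, and their number equals the number of agents. The set $FH$ consists of $f$ and all houses $f_x,z_x,z_{C,l}$. Everyone's second house is $s$, and the last displayed house is the agent's fixed third house. Thus a matching is three-level exactly when every agent gets one of his displayed houses.

Let $\mu$ be popular among $J$. Since $s\notin FH(J)$, Theorem~1 shows that each member of $J$ gets $s$ or a better house. Hence
\begin{equation}\label{eq:J}
\mu(J)\subseteq FH\cup\{s\},
\end{equation}
and $|J|\le|FH|+1$. This bound is attained. Let $J$ consist of two blockers, all keepers and one literal agent per variable; give $s$ to one of the two blockers and first houses to the other members. So a matching is most popular exactly when it is popular among some set of size $|FH|+1$.

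Suppose that the formula has a satisfying assignment. Give $f,s,t$ to the blockers. In each clause $C$ choose a position $l$ with a true literal. Give $z_{C,l}$ to the clause agent and $t_C$ to the keeper of $z_{C,l}$, and give the other two keepers their first houses. For each variable $x$, give $z_x$ to the agent of the true literal, $f_x$ to the agent of the false literal, and $t_x$ to the keeper of $z_x$. This matching is three-level.

Let $J$ be the set of agents who hold houses in $FH\cup\{s\}$, so that $|J|=|FH|+1$. The set $FH(J)$ is obtained from $FH$ by deleting all $z_x$ and the chosen houses $z_{C,l}$, and each of its houses is held by a first agent in $J$. Each clause agent holds his best house outside $FH(J)$, and so does the blocker with $s$. The same is true for the agent of a true literal $\ell$, because no house in $Z(\neg\ell)$ was chosen. By Theorem~1 the matching is popular among $J$, and hence most popular.

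Conversely, let $\mu$ be three-level and popular among a set $J$ of size $|FH|+1$. Then equality holds in \eqref{eq:J}. The blockers occupy $f,s,t$. So the agent of clause $C$ and the three keepers of this clause occupy the four houses $z_{C,1},z_{C,2},z_{C,3},t_C$. It follows that the two literal agents of each variable $x$ occupy $f_x$ and $z_x$. Call a literal of $x$ true if its agent holds $z_x$. By the equality in \eqref{eq:J}, this agent belongs to $J$.

Let the agent of clause $C$ hold $z_{C,l}$. The keeper of this house holds $t_C$, so he is not in $J$. As he is its only first agent, $z_{C,l}\notin FH(J)$. Suppose that the $l$-th literal of $C$ is false, and write it as $\neg\ell$, where $\ell$ is the true literal of a variable $x$. The agent of $\ell$ prefers $z_{C,l}$ to his house $z_x$. So $z_x$ is neither his first house nor his best house outside $FH(J)$, contrary to Theorem~1. Hence every clause contains a true literal, and the formula is satisfiable. \hfill$\blacksquare$

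\end{document}
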